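\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\myparagraph}[1]{\vspace{4pt}\noindent{\bf #1~~}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calL}{\mathcal L}
\newcommand{\calW}{\mathcal W}
\newcommand{\calN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\cx}{\vec{\mathbf x}}
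\newcommand{\cz}{\vec{\mathbf z}}
\newcommand{\lmo}{\mathtt{lmo}}
\newcommand{\prox}{\mathtt{prox}}
\newcommand{\gap}{\mathtt{gap}}
\newcommand{\tie}{\mathtt{tie}}
\newcommand{\FW}{\mathtt{FW}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Faster dimension-free Frank-Wolfe algorithms\\ for saddle problems on polytopes with sparse edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex-concave saddle problems in which the primal domain is a polytope accessed through a linear minimization oracle ($\lmo$), and the dual term is accessed through its proximal map. Kolmogorov and Pock obtained fast rates for this class, with constants that deteriorate as the dimension grows. If the error per coordinate is to be bounded independently of the dimension, the known rates after $n$ calls to $\lmo$ are $O(n^{-1/2})$ for saddle problems and $O(n^{-1})$ for smooth minimization. Both are optimal for general polytopes.

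We show that both rates can be beaten whenever the edge directions of the polytope have a bounded number of nonzero coordinates. The new rates are $\tilde O(n^{-2/3})$ and $\tilde O(n^{-4/3})$. They hold for all matroid polytopes and submodular base polytopes, and for Lagrangian relaxations with $M^\natural$-convex and submodular terms of any arity. No condition number of the polytope is involved. In particular, a submodular function on $d$ elements with marginal values in $[-1,1]$ can be minimized to additive error $\eta d$ with $\tilde O(\eta^{-3/2})$ runs of the greedy algorithm, instead of $O(\eta^{-2})$. The method replaces the polytope by an average of randomly tilted copies. The tilts are drawn only once, and we prove that no linear function in the relevant range creates many ties in these copies simultaneously.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\calP\subset\RR^d\times\RR$ be a polytope. We write its points as $\bx=(x,x_\circ)$ and call $x_\circ$ the cost coordinate. The subject of this paper is the saddle problem
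\begin{equation}\label{eq:saddle}
\min_{\bx\in\calP}\;\max_{y}\;\calL(\bx,y):=x_\circ+f(x)+\scp{Kx}{y}-h^*(y).
\end{equation}
Here $K$ is a matrix of norm $L_K$, the function $f$ is convex with an $L_f$-Lipschitz gradient, and $h^*$ is proper, closed and convex. This is the one-sided model of Kolmogorov and Pock~\cite{KP}. We display the cost coordinate separately because it may be arbitrarily large. It can also be identically zero. Our assumptions are as follows.
\begin{itemize}
\item The polytope is accessed through a \textbf{linear minimization oracle}
\[
\lmo(w)\in\argmin_{\bx\in\calP}\;[\,x_\circ+\scp wx\,],\qquad w\in\RR^d,
\]
which may break ties in any way. The function $h^*$ is accessed through its \textbf{proximal map} $\prox_{\gamma h^*}(y')=\argmin_y[h^*(y)+\frac1{2\gamma}\norm{y-y'}^2]$.
\item Each of the coordinates $x_1,\dots,x_d$ varies by at most $1$ on $\calP$. After a translation, which does not affect the oracle, we have $x\in[-\frac12,\frac12]^d$ for all $\bx\in\calP$.
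\item The polytope is \textbf{$s$-sparse} for an integer $s\ge1$. This means that whenever the set of minimizers in the definition of $\lmo(w)$ is an edge $[\bv,\bv']$, the vector $v-v'$ has at most $s$ nonzero coordinates.
\end{itemize}
Only the last assumption is an essential addition to the model of~\cite{KP}. It concerns edge directions alone. The vertices and the solution may be dense, and $\calP$ may have exponentially many facets. In our main examples $s=2$.

\myparagraph{Measure of accuracy}
The dual function is $H(y)=\min_{\bx\in\calP}\calL(\bx,y)$. Given a center $\bar y$ and a radius $R>0$, define
\begin{equation}\label{eq:gapR}
\gap_R(\hat\bx,\hat y)=\sup_{\norm{y-\bar y}\le R}\calL(\hat\bx,y)-H(\hat y).
\end{equation}
If the ball contains $\dom h^*$, this is the usual primal-dual gap. If it contains a dual solution $y^\star$, then $\gap_R(\hat\bx,\hat y)\ge H(y^\star)-H(\hat y)$.

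In large combinatorial instances the objective, $R^2$ and the squared diameter $D^2$ of the domain of $x$ are typically all proportional to $d$. It is then natural to ask for an error $\eps=\eta d$. We call a bound \emph{dimension-free} if, in this scaling, the number of calls to $\lmo$ depends on $\eta$ but not on $d$.

The rates in~\cite{KP} are not of this kind. They rest on Frank-Wolfe variants that converge linearly, and already on the simplex the contraction factor of such a method is $1-O(1/d)$. The known dimension-free bounds are $O(\eta^{-2})$ for saddle problems and $O(\eta^{-1})$ for smooth minimization, exactly as for an arbitrary convex set. This leaves the question of whether combinatorial structure can give a faster rate when the number of oracle calls is far smaller than the dimension.

\myparagraph{Contributions}
We answer this question positively for sparse polytopes. A randomized algorithm achieves the following in expectation.
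\begin{itemize}
\item It minimizes a convex function with an $L$-Lipschitz gradient over $\calP$ to accuracy $\eps$ with
\[
\tilde O\big((sLd/\eps)^{3/4}\big)
\]
calls to $\lmo$ (Theorem~\ref{th:smooth}). Thus the error after $n$ calls is $\tilde O(sLd/n^{4/3})$, compared with the classical $O(LD^2/n)$.
\item It solves problem~\eqref{eq:saddle} to $\gap_R\le\eps$ with
\[
\tilde O\Big(\big(sL_fd/\eps\big)^{3/4}+\big(L_KR\sqrt{sd}/\eps\big)^{3/2}\Big)
\]
calls to $\lmo$ (Theorem~\ref{th:saddle}). Under linear constraints this gives the rate $\tilde O(n^{-2/3})$ for the primal objective, the dual objective and the infeasibility.
\end{itemize}
The hidden logarithms are also dimension-free. Each call to $\lmo$ is accompanied by $O(d)$ arithmetic operations. The numbers of gradients, proximal maps and products with $K$ are, up to a logarithm, those of accelerated proximal methods on the cube.

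We do not know whether the exponent $3/4$ is optimal. Proposition~\ref{prop:lower} shows that for methods which output convex combinations of oracle answers it cannot go below $1/2$, and that without sparsity the classical rates cannot be improved.

\subsection{Motivating examples}\label{sec:examples}

\myparagraph{Base polytopes}
The edges of the base polytope of a submodular function are parallel to vectors $e_i-e_j$, and its $\lmo$ is the greedy algorithm~\cite{Edmonds,Fujishige}. After scaling, it is therefore a $2$-sparse polytope. Matroid polytopes are a special case. This includes the spanning tree polytope and the 1-tree polytope of the Held-Karp relaxation~\cite{HeldKarp}. Polyhedra with $2$-sparse edges in general were studied in~\cite{Polybasic}.

\myparagraph{Lagrangian relaxation}
The application that motivates~\cite{KP} is the minimization of a sum $\sum_{t\in T}f_t(X_{A_t})$ over Boolean vectors $X$. Each term $f_t:\{0,1\}^{A_t}\to\RR\cup\{+\infty\}$ comes with a \emph{min-oracle}, which minimizes $f_t$ plus a given linear function. Give each term its own copy $X^t$ of its variables, put $d=\sum_t|A_t|$, and let
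\[
\calP=\mathrm{conv}\Big\{\Big((X^t)_{t\in T},\;\sum\nolimits_t f_t(X^t)\Big)\;:\;X^t\in\dom f_t\text{ for all }t\Big\}.
\]
The Lagrangian relaxation is problem~\eqref{eq:saddle} with $f=0$, $K=I$, and $h^*$ the indicator function of the subspace $\{y:\sum_{t:\,i\in A_t}y^t_i=0\text{ for all }i\}$. A call to $\lmo$ consists of one call to each min-oracle.

An edge of minimizers changes only one block $X^t$, so $\calP$ is $s$-sparse if the polytope of each term is. This holds trivially for terms of arity at most $s$. It holds with $s=2$ for $M^\natural$-convex terms of any arity, because the minimizers of such a function plus a linear function span a generalized polymatroid~\cite{Murota}. Examples are matroid constraints, convex functions of cardinality and their laminar sums, and negated gross substitutes valuations.

Submodular terms, such as graph cuts, can have dense edges, but a different choice of tilts covers them as well (Corollary~\ref{cor:lagrangian}). Long chains with arbitrary pairwise potentials, as in the experiments of~\cite{KP}, are sparse only with a large $s$. For them our bounds are not dimension-free.

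\subsection{Related work}\label{sec:related}

The $O(LD^2/n)$ rate of the Frank-Wolfe method is optimal for general domains in high dimension~\cite{Jaggi,Lan}. For bilinear saddle problems and linear constraints, $O(\eps^{-2})$ calls to $\lmo$ suffice~\cite{LanZhou,Yurtsever}. The sliding method of Lan and Zhou~\cite{LanZhou} combines these bounds with an accelerated number of gradients. Recent papers establish tight bounds for further problem classes over general domains~\cite{GiangTran,Zhao}.

Faster dimension-free rates are known for strongly convex sets~\cite{GarberHazan}, a class that excludes polytopes. On polytopes there are linear rates, governed by the pyramidal width~\cite{AFW} or, for special polytopes, by the number of nonzeros of the solution~\cite{GarberMeshi}. Kolmogorov and Pock~\cite{KP} use such methods to solve proximal subproblems. With $O(n\log n)$ calls they reach accuracy $O(1/n)$ in general, and $O(1/n^2)$ for quadratic $f$ when $h^*$ describes linear constraints. Cutting plane methods converge linearly on every domain, at a price polynomial in $d$~\cite{LSW,Halbey}. For a fixed polytope and $n\to\infty$ these results are stronger than ours. Our improvement concerns large dimensions.

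The closest earlier approach is randomized smoothing~\cite{Duchi} of the linear oracle. Dubois-Taine, Bach, Berthet and Taylor~\cite{DuboisTaine} use it to accelerate the Frank-Wolfe method to $O(\eps^{-1/2})$ rounds of $O(\eps^{-1/2})$ parallel calls. Suggala and Netrapalli~\cite{Suggala} give an analogous method for games. These algorithms draw fresh perturbations in each round, and the total number of calls keeps its classical exponent. We share their plan of combining a perturbed oracle with acceleration, but we fix the perturbations once and for all.

For submodular minimization with bounded marginal values, the subgradient and Frank-Wolfe methods have error $O(d/\sqrt n)$ after $n$ greedy runs~\cite{Bach}. The analysis of Wolfe's algorithm in~\cite{CJK} has the same dependence on $n$. The algorithms of~\cite{CLSW,ALS} make the iterations much cheaper, but still depend quadratically on the inverse accuracy. We are not aware of an earlier dimension-free rate with a better exponent in the greedy oracle model.

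Several of our ingredients are known. The inner method is block-coordinate Frank-Wolfe~\cite{BCFW} with unit steps; block-coordinate steps were used inside a proximal method in~\cite{Swoboda}. The outer method is accelerated dual averaging with smoothing~\cite{Nesterov,Tseng}, and its errors accumulate as in~\cite{DGN}. The main new ingredient is Theorem~\ref{th:ties}, a uniform bound on near-ties in the spirit of the isolation lemma~\cite{MVV} and the Shapley-Folkman lemma~\cite{Starr}. Its proof uses Slepian's interpolation~\cite{Slepian} and a change of variables similar to the one in the analysis of objective perturbation~\cite{CMS}.

\subsection{Notation and organization of the paper}

Norms without a subscript are Euclidean. The notation $\tilde O(a)$ means $O(a\log^{O(1)}(2+a))$, with $a$ replaced by $1$ if it is smaller. We work with exact real arithmetic and exact sampling. The convex piecewise linear function
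\[
g(w)=-\min_{\bx\in\calP}\,[\,x_\circ+\scp wx\,]
\]
will be used throughout. Its subgradients lie in $[-\frac12,\frac12]^d$.

Section~\ref{sec:FW} introduces the tilted copies and the inner Frank-Wolfe method. Section~\ref{sec:outer} presents the outer method and the main results, and Section~\ref{sec:appl} gives applications and a lower bound. The longer proofs are in Appendices~\ref{app:ties}--\ref{app:sub}.

\section{A Frank-Wolfe algorithm on tilted copies}\label{sec:FW}

Fix a scale $\sigma>0$ and an integer $B\ge1$. Draw independent \emph{tilts} $Z_1,\dots,Z_B\in\RR^d$ with density proportional to $\exp(-\norm{Z}_1/\sigma)$. Then
\begin{equation}\label{eq:tiltsize}
\E\norm{Z_j}_1\le\sigma d .
\end{equation}
A \emph{configuration} is a tuple $\cz=(\bz^1,\dots,\bz^B)\in\calP^B$. Its mean $\frac1B\sum_j\bz^j\in\calP$ is denoted by $\bz=(z,z_\circ)$. Define the convex function
\begin{equation}\label{eq:Omega}
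\Omega(\cz)=z_\circ+\frac1B\sum_{j=1}^B\scp{Z_j}{z^j}+\frac\sigma2\norm z^2 .
\end{equation}
It is a perturbation of the cost $z_\circ$ of size about $\sigma d$. The outer method will need approximate minimizers of
\[
Q_c(\cz)=\Omega(\cz)+\scp cz
\]
over $\calP^B$, for adaptively chosen vectors $c$. We denote the minimum by $Q_c^\star$ and use the following procedure.

\begin{algorithm}[H]
\DontPrintSemicolon
set $\bz^j=\lmo(c+Z_j)$ for $j=1,\dots,B$\;
\For{$i=1,\dots,\lceil4B\ln B\rceil$}{
pick $j\in\{1,\dots,B\}$ uniformly at random\;
replace $\bz^j$ by $\lmo(c+\sigma z+Z_j)$ and update the mean $\bz$\;
}
return the configuration $\cz$\;
\caption{Algorithm $\FW(c)$.}\label{alg:inner}
\end{algorithm}

The standard analysis bounds the squared length of each step by the squared diameter, which leads to accuracy $O(\sigma d/B)$. We will obtain accuracy $\sigma d/B^2$, up to a logarithm and a power of $s$. The reason is that a step can be long without making progress only if its query is close to many ties. We measure this by
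\begin{equation}\label{eq:tie}
\tie_\rho(w)=\max_{\norm\Delta_\infty\le\rho}\;[\,g(w+\Delta)+g(w-\Delta)-2g(w)\,]\;\ge\;0 .
\end{equation}

\begin{lemma}\label{lemma:step}
Let $\bx\in\calP$, $\bv=\lmo(w)$ and $r=x_\circ-v_\circ+\scp w{x-v}$. Then $\rho\norm{x-v}^2\le r+\tie_\rho(w)$ for all $\rho>0$.
\end{lemma}
\begin{proof}
Take $\Delta=\rho\,\mathrm{sign}(v-x)$. We have
\[
g(w+\Delta)\ge-x_\circ-\scp{w+\Delta}x=g(w)-r-\scp\Delta x,\qquad g(w-\Delta)\ge g(w)+\scp\Delta v .
\]
Adding these gives $\tie_\rho(w)\ge\rho\norm{x-v}_1-r$. Finally, $\norm{x-v}^2\le\norm{x-v}_1$ because $\norm{x-v}_\infty\le1$.
\end{proof}

The vector $c+\sigma z$ depends on the tilts in a complicated way, so we need a bound that holds for all such vectors at once.

\begin{theorem}\label{th:ties}
Suppose that $\calP$ is $s$-sparse. Let $\kappa\ge1$, and let $\calW\subset\RR^d$ be a ball of radius $2\kappa\sigma\sqrt d$ that does not depend on the tilts. Define
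\[
\delta=\max_{w\in\calW}\;\frac1B\sum_{j=1}^B\tie_{\sigma/B}(w+Z_j).
\]
Then, with $\Lambda=\ln(9\kappa B)$,
\begin{equation}\label{eq:delta}
\E\,\delta\;\le\;\big(12s^{3/2}\Lambda+32s\big)\,\frac{\sigma d}{B^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ties}. The following count explains the order of magnitude. For a fixed $w$, about $d/B$ coordinates of each copy are within $\sigma/B$ of a tie. Choosing $w$ after seeing the tilts provides $d$ degrees of freedom, and so about $d$ further ties in all $B$ copies together. By sparsity, each tie affects only a few coordinates.

\begin{proposition}\label{prop:inner}
Fix the tilts, and suppose that $c+\sigma x\in\calW$ for all $\bx\in\calP$. Then the output of Algorithm~\ref{alg:inner} satisfies
\[
\E\,[\,Q_c(\cz)-Q_c^\star\,]\le\delta+\frac{\sigma d}{8B^2},
\]
where the expectation is over the indices picked by the algorithm.
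\end{proposition}
\begin{proof}
Let $\cz$ be the current configuration. Put $\rho=\sigma/B$, $w=c+\sigma z$ and $e=Q_c(\cz)-Q_c^\star$, and let
\[
r_j=z^j_\circ+\scp{w+Z_j}{z^j}+g(w+Z_j).
\]
The minimum over $\calP^B$ of the linearization of $Q_c$ at $\cz$ equals $Q_c(\cz)-\frac1B\sum_jr_j$. By convexity, $\frac1B\sum_jr_j\ge e$.

Replacing $\bz^j$ by $\bv=\lmo(w+Z_j)$ changes $Q_c$ by
\[
-\frac{r_j}B+\frac\rho{2B}\norm{v-z^j}^2\;\le\;\frac1{2B}\big(-r_j+\tie_\rho(w+Z_j)\big),
\]
where we used Lemma~\ref{lemma:step}. Averaging over $j$ shows that the new error $e'$ satisfies $\E[e'\mid\cz]-\delta\le(1-\frac1{2B})(e-\delta)$.

The initial configuration minimizes the linear part of $Q_c$. Its error is therefore at most $\frac\sigma2\norm z^2\le\sigma d/8$. The claim follows from $(1-\frac1{2B})^{4B\ln B}\le B^{-2}$.
\end{proof}

\begin{remark}
An average of $B$ perturbed oracle answers estimates its expectation only to within about $B^{-1/2}$ per coordinate. Proposition~\ref{prop:inner} corresponds to an error of about $B^{-1}$ per coordinate. There is no contradiction, since we approximate the minimizer for the sampled function $\Omega$. This function is the same in all calls, so its deviation from the true cost is paid for only once.
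\end{remark}

\section{The accelerated outer method}\label{sec:outer}

We begin with the problem
\begin{equation}\label{eq:smooth}
\min_{\bx\in\calP}\;x_\circ+\Phi(x),
\end{equation}
where $\Phi$ is convex with an $L$-Lipschitz gradient. For a target accuracy $\eps>0$ set
\begin{equation}\label{eq:params}
\sigma=\frac\eps{2d},\qquad\kappa=\max\Big\{1,\frac{2Ld}\eps\Big\},\qquad\alpha=\frac1{2\sqrt\kappa},\qquad N=\lceil2\sqrt\kappa\ln(2\kappa)\rceil,
\end{equation}
and let $B$ be the least positive integer with
\begin{equation}\label{eq:B}
B^2\ge240\,s^{3/2}\sqrt\kappa\,\ln(9\kappa B).
\end{equation}
Thus $B=O\big(s^{3/4}\kappa^{1/4}\ln^{1/2}(2s\kappa)\big)$. We have not tried to optimize the constants.

\begin{algorithm}[H]
\DontPrintSemicolon
set $\bu_0=\lmo(0)$ and $c_0=\nabla\Phi(u_0)$\;
draw the tilts $Z_1,\dots,Z_B$, which stay fixed from now on\;
let $\bz_0$ be the mean of $\cz_0=\FW(c_0)$, and set $\bx_0=\bz_0$\;
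\For{$k=1,\dots,N$}{
$u_k=(1-\alpha)x_{k-1}+\alpha z_{k-1}$\;
$c_k=(1-\alpha)c_{k-1}+\alpha\nabla\Phi(u_k)$\;
let $\bz_k$ be the mean of $\cz_k=\FW(c_k)$\;
$\bx_k=(1-\alpha)\bx_{k-1}+\alpha\bz_k$\;
}
return $\bx_N$\;
\caption{Accelerated Frank-Wolfe algorithm with fixed tilts.}\label{alg:outer}
\end{algorithm}

The algorithm implicitly builds a lower model of $\Phi$. Let $\lambda_k(x)=\Phi(u_k)+\scp{\nabla\Phi(u_k)}{x-u_k}$, and define
\begin{equation}\label{eq:ell}
\ell_0=\lambda_0,\qquad\ell_k=(1-\alpha)\ell_{k-1}+\alpha\lambda_k .
\end{equation}
Then $\ell_k$ is an affine function with gradient $c_k$, and $\ell_k\le\Phi$.

\begin{theorem}\label{th:smooth}
Suppose that $\calP$ is $s$-sparse. Algorithm~\ref{alg:outer} makes
\[
O\big((s\kappa)^{3/4}\ln^{5/2}(2s\kappa)\big)
\]
calls to $\lmo$ and evaluates $O(\sqrt\kappa\ln(2\kappa))$ gradients. Its output is a convex combination of oracle answers, and the quantity
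\[
\Gamma=(\bx_N)_\circ+\Phi(x_N)-\min_{\bx\in\calP}\,[\,x_\circ+\ell_N(x)\,]
\]
satisfies $\E\,\Gamma\le\eps$. In particular, the expected suboptimality of $\bx_N$ in problem~\eqref{eq:smooth} is at most $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:outer}. The exponent arises as follows. The errors of about $\sqrt\kappa$ consecutive inner solves add up, and their total must not exceed $\sigma d$. An error of $\sigma d/B$ per solve would force $B\approx\kappa^{1/2}$ and give the classical $\kappa$ calls. An error of $\sigma d/B^2$ allows $B\approx\kappa^{1/4}$.

\begin{remark}
The certificate $\Gamma\ge0$ can be computed from the values of $\Phi$ and one more call to $\lmo$. By Markov's inequality, repeating the algorithm until $\Gamma\le2\eps$ takes at most two runs in expectation.
\end{remark}

\subsection{Overall algorithm for saddle problems}

As in~\cite{Nesterov,KP}, we add a quadratic term on the dual side. For $\gamma>0$ let
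\begin{equation}\label{eq:Phi}
\Phi(x)=f(x)+\max_y\Big[\scp{Kx}y-h^*(y)-\frac1{2\gamma}\norm{y-\bar y}^2\Big].
\end{equation}
The maximum is attained at $y(x)=\prox_{\gamma h^*}(\bar y+\gamma Kx)$. The function $\Phi$ is convex, and its gradient $\nabla f(x)+K^\top y(x)$ is Lipschitz with constant $L=L_f+\gamma L_K^2$; see~\cite[Section~3.1]{KP}.

We take $\gamma=R^2/\eps$ and run Algorithm~\ref{alg:outer} on $\Phi$ with target accuracy $\eps/2$. Alongside it we keep the dual iterates
\[
\hat y_0=y(u_0),\qquad\hat y_k=(1-\alpha)\hat y_{k-1}+\alpha\,y(u_k).
\]

\begin{theorem}\label{th:saddle}
Suppose that $\calP$ is $s$-sparse, and let
\[
\kappa=\max\Big\{1,\;\frac{4L_fd}\eps+\frac{4L_K^2R^2d}{\eps^2}\Big\}.
\]
The method above makes $O\big((s\kappa)^{3/4}\ln^{5/2}(2s\kappa)\big)$ calls to $\lmo$, and $O(\sqrt\kappa\ln(2\kappa))$ evaluations of $\nabla f$, $\prox_{\gamma h^*}$, $K$ and $K^\top$. Its output satisfies $\E\,\gap_R(\bx_N,\hat y_N)\le\eps$.
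\end{theorem}
\begin{proof}
The counts are those of Theorem~\ref{th:smooth}. With $y_k=y(u_k)$, the linearization of~\eqref{eq:Phi} at $u_k$ is
\[
\lambda_k(x)=f(u_k)+\scp{\nabla f(u_k)}{x-u_k}+\scp{Kx}{y_k}-h^*(y_k)-\frac1{2\gamma}\norm{y_k-\bar y}^2 .
\]
Hence $x_\circ+\lambda_k(x)\le\calL(\bx,y_k)$ for all $\bx\in\calP$. The averages $\ell_N$ and $\hat y_N$ use the same weights, and $\calL$ is concave in $y$. It follows that $x_\circ+\ell_N(x)\le\calL(\bx,\hat y_N)$, and so
\[
\min_{\bx\in\calP}\,[\,x_\circ+\ell_N(x)\,]\le H(\hat y_N).
\]
On the other hand, if $\norm{y-\bar y}\le R$ then $\calL(\bx_N,y)\le(\bx_N)_\circ+\Phi(x_N)+R^2/(2\gamma)$. Therefore $\gap_R(\bx_N,\hat y_N)\le\Gamma+\eps/2$, and $\E\,\Gamma\le\eps/2$ by Theorem~\ref{th:smooth}.
\end{proof}

\begin{corollary}\label{cor:linear}
Consider the problem $\min\{x_\circ+f(x):\bx\in\calP,\;Ax=b\}$, that is, $K=A$ and $h^*(y)=\scp by$. Let $y^\star$ be a dual solution, and take $\bar y=0$ and $R\ge2\norm{y^\star}$ in Theorem~\ref{th:saddle}. Then each of the quantities
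\[
(\bx_N)_\circ+f(x_N)-H(y^\star),\qquad H(y^\star)-H(\hat y_N),\qquad\tfrac R2\norm{Ax_N-b}
\]
has expectation at most $\eps$.
\end{corollary}
\begin{proof}
Write $p=(\bx_N)_\circ+f(x_N)$ and $r=\norm{Ax_N-b}$. The gap equals $p+Rr-H(\hat y_N)$, which bounds the first quantity. Since $H(y^\star)\le\calL(\bx_N,y^\star)\le p+\frac R2r$, the gap is also at least the sum of the other two quantities. Both of these are nonnegative.
\end{proof}

\section{Applications and a lower bound}\label{sec:appl}

\myparagraph{Lagrangian relaxation}
We return to the setting of Section~\ref{sec:examples}. A term is \emph{submodular} if $f_t(X\wedge X')+f_t(X\vee X')\le f_t(X)+f_t(X')$ for all $X,X'$.

\begin{corollary}\label{cor:lagrangian}
Let $s\ge2$, and suppose that each term $f_t$ is $M^\natural$-convex, submodular, or of arity at most $s$. Suppose that it is known which terms are submodular, and that the relaxation has a dual solution with $\norm{y^\star}\le W\sqrt d$ for a given $W>0$. For any $\eta\in(0,1]$ one can compute multipliers $\hat y$ with
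\[
\E\,[\,H(y^\star)-H(\hat y)\,]\le\eta Wd
\]
using $\tilde O(s^{3/4}\eta^{-3/2})$ calls to each min-oracle.
\end{corollary}

Without submodular terms, this is Theorem~\ref{th:saddle} with $\bar y=0$, $R=W\sqrt d$ and $\eps=\eta Wd$. The general case is proved in Appendix~\ref{app:sub}. The subgradient method needs $O(\eta^{-2})$ calls for the same guarantee. If all terms are submodular, their proximal maps can be computed from the min-oracles, and faster methods are known~\cite{KumarBachPock}.

\myparagraph{Submodular minimization}
A \emph{greedy run} for a set function $\phi$ evaluates it on all prefixes of a given ordering of the ground set.

\begin{corollary}\label{cor:sfm}
Let $\phi$ be a submodular function on $\{1,\dots,d\}$ with $\phi(\varnothing)=0$ and $|\phi(S\cup\{i\})-\phi(S)|\le M$ for all $S$ and $i$. For any $\eta\in(0,1]$ one can compute a set $S$ with
\[
\E\,\phi(S)\le\min\phi+\eta Md
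\]
using $O\big(\eta^{-3/2}\ln^{5/2}(2/\eta)\big)$ greedy runs, and $O(d\log 2d)$ further operations per run.
\end{corollary}
\begin{proof}
Let $\calP$ be the base polytope of $\phi$ scaled by $1/(2M)$, with zero cost coordinate. It is $2$-sparse and lies in the cube. Take $f=0$ and $K=-2M\cdot I$, and let $h^*$ be the indicator function of $[0,1]^d$. Then $-H$ is the Lov\'asz extension of $\phi$ on $[0,1]^d$, and its minimum is $\min\phi$~\cite{Bach,Fujishige}.

Apply Theorem~\ref{th:saddle} with $\bar y=(\frac12,\dots,\frac12)$, $R=\sqrt d/2$ and $\eps=\eta Md$, so that $\kappa=4/\eta^2$. The value $-H(\hat y_N)$ is a convex combination of the values of $\phi$ on the superlevel sets of $\hat y_N$, including the empty set. One more greedy run finds the best of these sets.
\end{proof}

If $\phi$ is integer-valued, then $\eta=1/(4Md)$ yields an exact minimizer with probability at least $3/4$. For constant $M$ this takes $\tilde O(d^{5/2})$ evaluations and arithmetic operations. For comparison, the bound of~\cite{ALS} is $\tilde O(d\max|\phi|^2)$ evaluations, which is cubic when $\max|\phi|$ is of order $d$. The cutting plane method of~\cite{LSW} uses $\tilde O(d^2)$ evaluations and $\tilde O(d^3)$ further operations.

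As another example, take two matroids on a set $E$ of size $d$, with rank functions $r_1$ and $r_2$. The largest common independent set has size $\min_S[r_1(S)+r_2(E\setminus S)]$~\cite{Edmonds}. A greedy run for this function takes $2d$ independence queries. Hence the size can be estimated to expected error $\eta d$ with $d\cdot\tilde O(\eta^{-3/2})$ queries. Note that this gives an estimate and a dual certificate, whereas the auction algorithm of~\cite{BlikstadTu}, which depends at least quadratically on $1/\eta$, also finds a common independent set.

\myparagraph{A lower bound}
The next statement is a variant of the standard argument from~\cite{Jaggi,Lan}.

\begin{proposition}\label{prop:lower}
Let $q$ and $n$ be powers of two with $q\le2n$, and let $d$ be a multiple of $2n$. There are a $2q$-sparse polytope $\calP$ with zero cost coordinate and a point $\bx^\star\in\calP$ such that every convex combination $\bx$ of at most $n$ vertices satisfies
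\[
\norm{x-x^\star}^2\ge\frac{qd}{16n^2}.
\]
\end{proposition}
\begin{proof}
First let $d=2n$. Form a block-diagonal $d\times d$ matrix whose blocks are $q\times q$ Hadamard matrices multiplied by $1/2$. Its rows are orthogonal, have $q$ nonzero entries each, and have squared norm $q/4$. Let $\calP$ be their convex hull and $x^\star$ their average. A convex combination with weights $\mu_i$, at most $n$ of them nonzero, satisfies
\[
\norm{x-x^\star}^2=\frac q4\Big(\sum_i\mu_i^2-\frac1d\Big)\ge\frac q{8n}.
\]
For larger $d$, take the product of $d/(2n)$ copies of this polytope.
\end{proof}

Apply this to the objectives $\frac L2\norm{x-x^\star}^2$ and $R\norm{x-x^\star}$, with an oracle that returns vertices. For $s=2q$, a method that outputs a convex combination of $n$ oracle answers has errors $\Omega(sLd/n^2)$ and $\Omega(R\sqrt{sd}/n)$, respectively. For $q=2n$ the errors are $\Omega(Ld/n)$ and $\Omega(R\sqrt{d/n})$. So Theorems~\ref{th:smooth} and~\ref{th:saddle} fail without a bound on $s$.

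\section{Conclusion}

We have shown that sparsity of the edges is enough to improve the dimension-free rates of Frank-Wolfe algorithms, from $n^{-1}$ to $n^{-4/3}$ for smooth problems and from $n^{-1/2}$ to $n^{-2/3}$ for saddle problems, up to logarithmic factors. The result covers matroid and submodular base polytopes, and Lagrangian relaxations built from both main classes of discrete convex functions.

Two questions remain open. The first is whether the rates $n^{-2}$ and $n^{-1}$ allowed by Proposition~\ref{prop:lower} can be attained. The second is whether a similar speed-up holds for marginal polytopes of general tree-structured models. The algorithm has not been tested numerically.

\appendix

\section{Uniform bound on near-ties: proof of Theorem~\ref{th:ties}}\label{app:ties}

\subsection{Proof preliminaries}

Let $\xi$ be a standard Gaussian vector in $\RR^d$. For $t>0$ define
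\[
g_t(w)=\E\,g(w+t\xi),\qquad J_t(w)=g_t(w)-g(w).
\]
The function $g_t$ is smooth and convex, and $\norm{\nabla g_t}_\infty\le\frac12$. Sparsity enters the proof only through the next lemma.

\begin{lemma}\label{lemma:hessian}
(a) Let $p$ be a centered Gaussian density with nonsingular covariance, and let $S=\nabla^2(g*p)(w)$. Then $\Delta^\top S\Delta\le s\sum_iS_{ii}\Delta_i^2$ for all $\Delta\in\RR^d$. \\
(b) For all $w$ and all $t>0$ we have $0\preceq\nabla^2g_t(w)\preceq\frac s{2t}I$.
\end{lemma}
\begin{proof}
(a) The maximal regions on which $g$ is affine subdivide $\RR^d$ into finitely many full-dimensional polyhedral cells. Call a common facet $F$ of two cells $C,C'$ a \emph{wall}, and put $u_F=\nabla g|_{C'}-\nabla g|_C$. This vector is orthogonal to $F$, and by convexity it points from $C$ into $C'$.

We claim that $u_F$ has at most $s$ nonzero coordinates. Let $\bv$ and $\bv'$ be the oracle answers in the interiors of $C$ and $C'$, so that $u_F=v-v'$. Take $w_0$ in the relative interior of $F$, and let $\bx$ be any minimizer of $x_\circ+\scp{w_0}x$ over $\calP$. The affine function $w'\mapsto x_\circ-v_\circ+\scp{w'}{x-v}$ is nonnegative on $F$ and vanishes at $w_0$. It therefore vanishes on $F$, so $x-v$ is parallel to $u_F$. Moreover, the cost coordinate of a minimizer is an affine function of its other coordinates. Thus the minimizers at $w_0$ form an edge, whose direction in the first $d$ coordinates is $u_F$. The claim follows from $s$-sparsity.

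Now differentiate the identity $\nabla(g*p)(w)=\sum_C\nabla g|_C\int_Cp(w-w')\,dw'$ and apply the divergence theorem in each cell. Each wall appears twice, with opposite normals, and we obtain
\[
S=\sum_Fa_F\,u_Fu_F^\top,\qquad a_F=\frac1{\norm{u_F}}\int_Fp(w-w')\,d\mathcal H^{d-1}(w')\ge0 .
\]
By the Cauchy-Schwarz inequality, $\scp{u_F}\Delta^2\le s\sum_i(u_F)_i^2\Delta_i^2$. Summing over the walls proves (a).

(b) Gaussian integration by parts gives $\partial_i^2g_t(w)=\frac1t\E[\xi_i\,\partial_ig(w+t\xi)]\le\frac1{2t}$. It remains to apply (a).
\end{proof}

Next, we bound the effect of the worst perturbation in a cube by that of a random perturbation.

\begin{lemma}\label{lemma:compare}
For all $w$ and all $\rho>0$ we have $\tie_\rho(w)\le2J_\tau(w)$, where $\tau=\rho\sqrt{2s}$.
\end{lemma}
\begin{proof}
Let $\norm\Delta_\infty\le\rho$ and $\Delta'=\sqrt{\pi/2}\,\Delta$. Let $\zeta$ be a standard Gaussian scalar, so that $\E|\zeta|=\sqrt{2/\pi}$. Jensen's inequality, applied conditionally on the sign of $\zeta$, gives
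\[
\tfrac12[\,g(w+\Delta)+g(w-\Delta)\,]\le\E\,g(w+\zeta\Delta').
\]
It suffices to show that the right-hand side is at most $g_\tau(w)$.

For $\theta\in[0,1]$ let $\Sigma_\theta=(1-\theta)\Delta'\Delta'^\top+\theta\tau^2I$ and $\varphi(\theta)=\E\,g(w+\Sigma_\theta^{1/2}\xi)$. The function $\varphi$ is continuous, with $\varphi(0)=\E\,g(w+\zeta\Delta')$ and $\varphi(1)=g_\tau(w)$. For $\theta>0$, let $S$ be the Hessian at $w$ of the convolution of $g$ with the $N(0,\Sigma_\theta)$ density. By the heat equation and Lemma~\ref{lemma:hessian}(a),
\[
2\varphi'(\theta)=\tau^2\tr S-\Delta'^\top S\Delta'\;\ge\;\big(\tau^2-s\norm{\Delta'}_\infty^2\big)\tr S\;\ge\;0 .
\]
The last step uses $\norm{\Delta'}_\infty^2\le2\rho^2$. Hence $\varphi(0)\le\varphi(1)$.
\end{proof}

The following lemma allows us to pass to a finite grid.

\begin{lemma}\label{lemma:grid}
If $\norm{w'-w}_\infty\le\rho$, then $\tie_\rho(w')\le2\,\tie_{2\rho}(w)$.
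\end{lemma}
\begin{proof}
Subtracting an affine function from $g$ does not change~\eqref{eq:tie}. After subtracting a supporting affine function at $w$, we may assume that $g\ge0$ and $g(w)=0$. Then $g(w+\Delta')\le\tie_{2\rho}(w)$ whenever $\norm{\Delta'}_\infty\le2\rho$. For $\norm\Delta_\infty\le\rho$ this applies to both $g(w'+\Delta)$ and $g(w'-\Delta)$, while $-2g(w')\le0$.
\end{proof}

Finally, we need an exponential moment that is strong enough for a union bound over $e^{O(d\Lambda)}$ points.

\begin{lemma}\label{lemma:moment}
Let $Z$ have the density $\pi_\sigma(z)\propto\exp(-\norm z_1/\sigma)$. For all $w$ and all $\tau>0$,
\[
\E\exp\Big(\frac{J_\tau(w+Z)}{s\tau}\Big)\le\exp\Big(\frac{\tau d}{s\sigma}\Big).
\]
\end{lemma}
\begin{proof}
Fix $t>0$. Put $a=2t/s$ and $S_t(z)=\nabla^2g_t(w+z)$, and consider the map
\[
\Psi(z)=z+a\nabla g_t(w+z).
\]
It is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\RR^d$. Since $\norm{\Psi(z)-z}_1\le ad/2$, we have $\pi_\sigma(\Psi(z))\ge\pi_\sigma(z)e^{-ad/(2\sigma)}$. Changing variables gives
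\[
1=\int\pi_\sigma(\Psi(z))\det(I+aS_t(z))\,dz\;\ge\;e^{-ad/(2\sigma)}\,\E\det(I+aS_t(Z)).
\]
By Lemma~\ref{lemma:hessian}(b), the eigenvalues of $aS_t$ lie in $[0,1]$. On this interval $1+\mu\ge e^{\mu/2}$, so $\det(I+aS_t)\ge\exp(\frac a2\tr S_t)$. Therefore
\begin{equation}\label{eq:trace}
\E\exp\Big(\frac ts\tr S_t(Z)\Big)\le\exp\Big(\frac{td}{s\sigma}\Big).
\end{equation}
The heat equation reads $\partial_tg_t=t\tr\nabla^2g_t$, and $g_t\to g$ as $t\to0$. Hence
\[
\frac{J_\tau(w+Z)}{s\tau}=\frac1\tau\int_0^\tau\frac ts\tr S_t(Z)\,dt .
\]
The claim follows from Jensen's inequality for this average and from~\eqref{eq:trace} with $t\le\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ties}}

Put $\rho=\sigma/B$ and $\tau=2\rho\sqrt{2s}$. Tile $\RR^d$ by cubes of side $2\rho$, and let $\calN$ be the set of centers of the cubes that meet $\calW$. These cubes lie in a ball of radius $(2\kappa\sigma+2\rho)\sqrt d$. A ball of radius $r\sqrt d$ has volume at most $(\sqrt{2\pi e}\,r)^d$, so
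\[
|\calN|\le\big(\sqrt{2\pi e}\,(\kappa B+1)\big)^d\le(9\kappa B)^d=e^{\Lambda d}.
\]
Every $w'\in\calW$ is within $\ell_\infty$-distance $\rho$ of some $w\in\calN$. Lemmas~\ref{lemma:grid} and~\ref{lemma:compare} give $\tie_\rho(w'+Z_j)\le4J_\tau(w+Z_j)$ for all $j$. Thus
\[
\delta\le\frac4B\max_{w\in\calN}Y_w,\qquad\text{where}\quad Y_w=\sum_{j=1}^BJ_\tau(w+Z_j).
\]
The tilts are independent, and $\calN$ does not depend on them. By Jensen's inequality and Lemma~\ref{lemma:moment},
\[
\E\max_{w\in\calN}Y_w\;\le\;s\tau\ln\sum_{w\in\calN}\E\,e^{Y_w/(s\tau)}\;\le\;s\tau\ln|\calN|+\frac{B\tau^2d}\sigma .
\]
Substituting the value of $\tau$, we obtain
\begin{equation}\label{eq:final}
\E\,\delta\le\big(8\sqrt2\,s^{3/2}\ln|\calN|+32\,sd\big)\frac\sigma{B^2}.
\end{equation}
Since $8\sqrt2<12$, this proves~\eqref{eq:delta}.\qed

\section{Analysis of Algorithm~\ref{alg:outer}: proof of Theorem~\ref{th:smooth}}\label{app:outer}

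The algorithm evaluates $N+1$ gradients and makes $1+(N+1)(B+\lceil4B\ln B\rceil)$ calls to $\lmo$. This gives the stated counts. To bound $\Gamma$, we will use only two properties of the tilts, namely~\eqref{eq:tiltsize} and~\eqref{eq:delta}. Note that $L\le\kappa\sigma$ and $\alpha\le\frac12$, and that the domain of $x$ has diameter at most $\sqrt d$.

Define configurations $\cx_0=\cz_0$ and $\cx_k=(1-\alpha)\cx_{k-1}+\alpha\cz_k$. The mean of $\cx_k$ is $\bx_k$. Let
\begin{align*}
\psi_k(\cz)&=\Omega(\cz)+\ell_k(z), & \psi_k^\star&=\min\nolimits_{\calP^B}\psi_k,\\
e_k&=\psi_k(\cz_k)-\psi_k^\star, & \Gamma_k&=\Omega(\cx_k)+\Phi(x_k)-\psi_k^\star .
\end{align*}

\myparagraph{Errors of the inner method}
Let $\calW$ be the ball of radius $2\kappa\sigma\sqrt d$ around $c_0$. It is determined before the tilts are drawn. Each $c_k$ is a convex combination of gradients of $\Phi$ at points of the domain, so $\norm{c_k-c_0}\le L\sqrt d$. Hence $c_k+\sigma x\in\calW$ for all $\bx\in\calP$.

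The functions $\psi_k$ and $Q_{c_k}$ differ by a constant. We apply Proposition~\ref{prop:inner} conditionally on the tilts and on the earlier iterations, and then use~\eqref{eq:delta}. Since $\Lambda>2$, this gives
\begin{equation}\label{eq:ebar}
\E\,e_k\le\Big(12s^{3/2}\Lambda+32s+\frac18\Big)\frac{\sigma d}{B^2}\le\bar e:=30s^{3/2}\Lambda\,\frac{\sigma d}{B^2}.
\end{equation}
The choice~\eqref{eq:B} ensures that $2\bar e/\alpha=4\sqrt\kappa\,\bar e\le\sigma d/2$.

\myparagraph{One outer iteration}
Fix $k\ge1$ and let $m=\norm{z_k-z_{k-1}}^2$. The function $\psi_{k-1}$ is affine apart from the term $\frac\sigma2\norm z^2$. Evaluating it at the midpoint of $\cz_{k-1}$ and $\cz_k$ gives
\[
\psi_{k-1}^\star\le\tfrac12\psi_{k-1}(\cz_{k-1})+\tfrac12\psi_{k-1}(\cz_k)-\tfrac\sigma8m .
\]
Equivalently, $\psi_{k-1}(\cz_k)\ge\psi_{k-1}^\star-e_{k-1}+\frac\sigma4m$. By~\eqref{eq:ell},
\begin{align}
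\psi_k^\star+e_k&=(1-\alpha)\psi_{k-1}(\cz_k)+\alpha\,[\,\Omega(\cz_k)+\lambda_k(z_k)\,]\notag\\
&\ge(1-\alpha)\psi_{k-1}^\star-e_{k-1}+\tfrac\sigma8m+\alpha\,[\,\Omega(\cz_k)+\lambda_k(z_k)\,].\label{eq:lowerstep}
\end{align}
Next, we have $x_k-u_k=\alpha(z_k-z_{k-1})$ and $L\alpha^2/2\le\sigma/8$. Smoothness of $\Phi$ and the inequality $\lambda_k\le\Phi$ give
\[
\Phi(x_k)\le\lambda_k(x_k)+\tfrac\sigma8m\le(1-\alpha)\Phi(x_{k-1})+\alpha\lambda_k(z_k)+\tfrac\sigma8m .
\]
We add $\Omega(\cx_k)\le(1-\alpha)\Omega(\cx_{k-1})+\alpha\Omega(\cz_k)$ and subtract~\eqref{eq:lowerstep}. The result is
\[
\Gamma_k\le(1-\alpha)\Gamma_{k-1}+e_{k-1}+e_k .
\]
Initially $\Gamma_0=\Phi(z_0)-\lambda_0(z_0)+e_0\le Ld/2+e_0$. Since $(1-\alpha)^N\le1/(2\kappa)$, it follows from~\eqref{eq:ebar} that
\[
\E\,\Gamma_N\le(1-\alpha)^N\frac{Ld}2+\frac{2\bar e}\alpha\le\frac{\sigma d}4+\frac{\sigma d}2 .
\]

\myparagraph{Removing the tilts}
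Let $\beta=\frac1{2B}\sum_j\norm{Z_j}_1$, so that $\E\beta\le\sigma d/2$ by~\eqref{eq:tiltsize}. Every configuration satisfies
\[
z_\circ-\beta\le\Omega(\cz)\le z_\circ+\beta+\sigma d/8 .
\]
Apply the first inequality to $\cx_N$. Apply the second to the configuration in which all copies equal a minimizer of $x_\circ+\ell_N(x)$ over $\calP$. This gives $\Gamma\le\Gamma_N+2\beta+\sigma d/8$, and therefore
\[
\E\,\Gamma\le\Big(\frac34+1+\frac18\Big)\sigma d<2\sigma d=\eps.\qquad\qed
\]

\section{Submodular terms: proof of Corollary~\ref{cor:lagrangian}}\label{app:sub}

Put $\rho=\sigma/B$. On the coordinates of the submodular terms we use the deterministic tilts $Z_j=j\rho\mathbf 1$, where $\mathbf 1$ is the all-ones vector. On the remaining $d'$ coordinates we draw random tilts as before. Property~\eqref{eq:tiltsize} still holds, so by Appendix~\ref{app:outer} it suffices to verify~\eqref{eq:delta}.

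The function $g$ is a sum over the blocks, and the cube in~\eqref{eq:tie} is a product. Hence $\tie_\rho$ is also a sum over the blocks. The terms that are not submodular together form an $s$-sparse polytope. The projection of $\calW$ to their coordinates is covered by at most $e^{\Lambda d}$ cubes of side $2\rho$. By the argument leading to~\eqref{eq:final}, they contribute at most $(12s^{3/2}\Lambda d+32sd')\sigma/B^2$ to $\E\,\delta$.

Now consider one submodular term $f_t$, and restrict all notation to its block. We use the following monotonicity property~\cite{Topkis}. If $w<w'$ in every coordinate, $X$ minimizes $f_t+\scp w\cdot$ and $X'$ minimizes $f_t+\scp{w'}\cdot$, then $X'\le X$.

Fix $w$. For each integer $j$ choose a minimizer $X_j$ at $w+j\rho\mathbf 1$, and let $n_j=\norm{X_j}_1\in[0,|A_t|]$. Let $\norm\Delta_\infty\le\rho$, and let $X^+$ and $X^-$ be minimizers at $w+Z_j+\Delta$ and $w+Z_j-\Delta$. By monotonicity, both lie between $X_{j+2}$ and $X_{j-2}$. Using them as candidates at the point $w+Z_j$ gives
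\[
g(w+Z_j+\Delta)+g(w+Z_j-\Delta)-2g(w+Z_j)\le\scp\Delta{X^--X^+}\le\rho\,(n_{j-2}-n_{j+2}).
\]
The sum over $j$ telescopes, so for every $w$ we have
\[
\frac1B\sum_{j=1}^B\tie_\rho(w+Z_j)\le\frac{4\sigma|A_t|}{B^2}.
\]
Thus the submodular terms contribute at most $4\sigma(d-d')/B^2$ in total, and~\eqref{eq:delta} holds. The proofs of Theorems~\ref{th:smooth} and~\ref{th:saddle} now apply unchanged.\qed

\end{document}
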